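# THE APPROXIMATION THRESHOLD OF FACILITY LOCATION WITH NOISY LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study metric Uncapacitated Facility Location (UFL) when every client has a predicted cluster label, and each label has precision and recall at least $1-\alpha$. The best known guarantee that uses such labels is $1+\frac{4\alpha}{1-2\alpha}$. We determine the optimal factor for all $\alpha\le 1/16$. Let $\rho(\alpha)=1+p$, where $p$ solves

$$p=2\alpha(1-p+p\alpha)e^{-(1+p)\alpha}.$$

For $\alpha\le1/16$ we give a randomized polynomial-time $\rho(\alpha)$-approximation, and for every $\alpha\in(0,1)$ we show that the factor $\rho(\alpha)-\varepsilon$ is NP-hard. For $\alpha<1/16$, the factor $\rho(\alpha)+\varepsilon$ needs only $\tilde O(k\theta/\varepsilon^2)$ label queries, where $k$ is the number of clusters and $\theta$ is their imbalance. For every $\alpha<1/2$ we obtain the factor $1+W(\frac{2\alpha}{1-2\alpha})$ in polynomial time, where $W$ is the Lambert function. For every $\alpha<1$ we obtain $\rho(\alpha)+\varepsilon$ in fixed-parameter time, which is optimal under Gap-ETH.

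## 1 INTRODUCTION

The approximability of metric UFL is now settled. Constant factors go back to Shmoys et al. (1997), and the factor 1.488 of Li (2013) stood for over a decade against the lower bound $1.463\ldots$ of Guha & Khuller (1999). The $k$-median algorithm of OpenAI (2026), which builds on iterative randomized rounding (Byrka et al., 2026), closed this gap up to an arbitrary $\varepsilon$. Hajiaghayi et al. (2026) then removed the $\varepsilon$.

Predictions offer a way past this barrier. Ergun et al. (2022) introduced clustering with adversarially corrupted labels, Nguyen et al. (2023) improved their Euclidean guarantees, and Fan & Shin (2025) treated general metrics. The work closest to ours is Anonymous (2026), which brings the model to UFL. Extending an argument of Fan and Shin, it shows that opening the best facility of each predicted cluster gives the factor $1+\frac{4\alpha}{1-2\alpha}$. Its Theorem 1 obtains this factor, up to $1+\varepsilon$, from a sample of the labels.

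That guarantee beats 1.463 only for $\alpha<0.094$, and the accompanying lower bound for labels concerns the number of queries. In this paper, we ask for the best approximation factor as a function of $\alpha$.

### 1.1 Problem Setting

An instance has facilities $\mathcal F$ with opening costs $f_i\ge0$, clients $\mathcal C$, and a metric $d$ on $\mathcal F\cup\mathcal C$. We seek a nonempty $S\subseteq\mathcal F$ minimizing

$$\mathrm{cost}(S)=\sum_{i\in S}f_i+\mathrm{conn}(S),\qquad \mathrm{conn}(S)=\sum_{j\in\mathcal C}d(j,S).$$

Fix an optimal solution $\{o_1,\dots,o_k\}$ with clusters $X_1^*,\dots,X_k^*$. Its opening and connection costs are $F^*$ and $C^*$, and $\mathrm{OPT}=F^*+C^*$.

### 1.2 Prediction Model and Our Contributions

A predictor $\Pi:\mathcal C\to[k]$ with classes $X_t=\Pi^{-1}(t)$ is *$\alpha$-noisy* if

$$|X_t\cap X_t^*|\ge(1-\alpha)\max\{|X_t|,|X_t^*|\}\quad\text{for all }t\in[k].$$

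A query reveals one label. The imbalance is $\theta=|\mathcal C|/(k s_{\min})$, where $s_{\min}=\min_t|X_t|$. Our algorithms know $k$ and $\alpha$, and the sampling algorithm also knows $\theta$.

**The exact threshold.** For $\alpha\le1/16$ we achieve $\rho(\alpha)$ in polynomial time (Theorem 1). Any smaller constant is NP-hard, for every $\alpha$ (Theorem 5). Near zero, $\rho(\alpha)=1+2\alpha-6\alpha^2+O(\alpha^3)$. As $\alpha\to1$, it tends to the Guha–Khuller constant.

**Label queries.** For fixed $\alpha<1/16$, we achieve $\rho(\alpha)+\varepsilon$ with probability $1-\delta$ from $O(k\varepsilon^{-2}(\theta\log\frac k\delta+\log|\mathcal F|))$ queries (Theorem 2). For constant $\varepsilon$ and $\delta$, the earlier bound is $O(k\theta\log(k|\mathcal F|))$, so the better factor needs no more queries.

**Larger error rates.** Theorem 3 more than halves the excess $\frac{4\alpha}{1-2\alpha}$ for every $\alpha<1/2$. It beats 1.463 whenever $\alpha<1/(e+2)\approx0.212$. Theorem 4 reaches $\rho(\alpha)+\varepsilon$ for every $\alpha<1$ in fixed-parameter time. We do not determine the polynomial-time threshold for $\alpha>1/16$.

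| $\alpha$ | 0.01 | 0.05 | 1/16 | 0.1 | 0.2 |
|---|---|---|---|---|---|
| Best earlier factor | 1.041 | 1.222 | 1.286 | 1.463 | 1.463 |
| Our polynomial-time factor | 1.019 | 1.087 | 1.105 | 1.204 | 1.433 |
| Our lower bound $\rho(\alpha)$ | 1.019 | 1.087 | 1.105 | 1.154 | 1.249 |

We write the predictor's promise into a linear program and open one or two facilities per label. Scaling, filtering and three-hop detours are classical (Shmoys et al., 1997; Chudak & Shmoys, 2003; Byrka & Aardal, 2010). The main new step is an exact accounting of the detours, although the promise bounds only the number of mislabeled clients and says nothing about their distances.

## 2 PRELIMINARIES

We allow rational client weights $w_j>0$ and write $|Y|$ for the weight of a client set $Y$. Let $n_t=|X_t|$. We take $\alpha$ rational and treat biased coins as exact.

**The threshold.** For $p\in[0,1/2]$, put $\gamma=1+p$ and

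$$g_p(a)=a(1-p+pa)e^{-\gamma a},\qquad a\in[0,1].$$

This function is increasing, since $g_p'(a)=e^{-\gamma a}(1-a)(1-p+p\gamma a)$. It is concave, since $e^{\gamma a}g_p''(a)$ is convex in $a$ and has the negative endpoint values $2(p^2+p-1)$ and $2p-\gamma^2$. As $g_p(\alpha)$ decreases in $p$ and $2e^{-3/2}<1/2$, the equation $p=2g_p(\alpha)$ has a unique root $p(\alpha)\in(0,1/2)$. We set $\rho(\alpha)=1+p(\alpha)$.

**The relaxation.** Its variables are indexed by pairs $s=(t,i)\in[k]\times\mathcal F$. In costs and distances, $s$ stands for its facility. We minimize $\sum_s f_sy_s+\sum_jw_jC_j$, where $C_j=\sum_s d(s,j)x_{sj}$, subject to

$$\sum_i y_{(t,i)}=1,\qquad \sum_sx_{sj}=1,\qquad 0\le x_{sj}\le y_s,$$

$$\sum_{j\in X_t}w_jx_{sj}\ \ge\ (1-\alpha)\max\Big\{n_ty_s,\ \sum_{j\in\mathcal C} w_jx_{sj}\Big\}\quad\text{for }s=(t,i).$$

This is a linear program. Any clustering for which $\Pi$ is $\alpha$-noisy gives a feasible solution, so the value is at most $\mathrm{OPT}$.

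**Stars.** A *star* $s$ has a label, a facility, a client set $A_s$ and a mass $y_s>0$.

**Lemma 1.** *After splitting clients into co-located copies, a rational LP solution can be represented by stars with the same opening and connection costs. The stars of each label have total mass 1, as do the stars containing each client. Every star of label $t$ satisfies*

$$|X_t\setminus A_s|\le\alpha n_t,\qquad |A_s\setminus X_t|\le \nu_s:=\tfrac{\alpha}{1-\alpha}|A_s\cap X_t|.\tag{1}$$

The splitting is used only in the analysis. For $j\in X_t$, we call the stars of label $t$ *own* and all others *foreign*.

**Radii.** Suppose $\alpha<1/2$. Let $H_s$ be the part of $A_s\cap X_t$ of weight $(1-2\alpha)n_t$ that is farthest from $s$, splitting clients further if needed. The *radius* $r_s$ is the mean distance from $s$ to $H_s$. It can be computed from the LP solution by giving $j$ the weight $w_jx_{sj}/y_s$.

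Two stars of label $t$ share weight at least $(1-2\alpha)n_t$ within $X_t$. Averaging the triangle inequality over this intersection, as in Fan & Shin (2025), gives

$$d(s,s')\le r_s+r_{s'}.\tag{2}$$

## 3 LABEL PREDICTIONS

In this section $0<\alpha\le1/16$, $p=p(\alpha)$, $\gamma=1+p$ and $\mu=3/5$. From $2g_{0.106}(1/16)<0.106$ and $g_p(\alpha)\ge\alpha(1-p)e^{-\gamma\alpha}$ we get

$$1.668\,\alpha\le p\le0.106.\tag{3}$$

**Algorithm 1** Rounding with Label Predictions

**Require:** A UFL instance and $\alpha$-noisy labels

1. Solve the LP.
2. In each label, call the half of the mass with the largest radii *large*, splitting one star if necessary.
3. Set $(y'_s,y''_s)=((1-p)y_s,\,2y_s)$ for large stars, and $(y'_s,y''_s)=(\gamma y_s,\,0)$ otherwise.
4. Independently for each label, draw a first star from $y'$. With probability $p$, draw an independent second star from $y''$.
5. **Return** the facilities of the drawn stars.

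Since $y'+py''=\gamma y$, the expected opening cost is at most $\gamma$ times that of the LP. To bound the connection cost, we describe a route for each client.

**Offers.** Fix $j\in X_t$. Let $a_j,a'_j,a''_j$ be the probabilities that a star of label $t$ misses $j$ under $y,y',y''$, respectively. The foreign stars containing $j$ have mass $a_j$, and

$$a'_j+pa''_j=\gamma a_j,\qquad a''_j\le2a_j,\qquad(1-p)a_j\le a'_j\le\gamma a_j.$$

We select a foreign star using a Poisson form of fair contention resolution (Feige & Vondrák, 2006). For each potential foreign draw $l$, let $m_l$ be the probability that it occurs and contains $j$. Then $\sum_lm_l=\gamma a_j$.

Because $1-e^{-m_l}\le m_l$, we can attach to draw $l$ a Poisson variable $N_l$ of mean $m_l$ that is positive only if the draw contains $j$. We let $N_l$ depend only on that event and on fresh randomness. If some $N_l>0$, choose a draw with probability proportional to $N_l$ and *offer* its star to $j$. With $Q_j=e^{-\gamma a_j}$, each foreign star $s$ containing $j$ is offered with probability $(1-Q_j)y_s/a_j$.

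**Detours.** The client is *stranded* if it has no offer and no own draw contains it. This has probability

$$U_j=a'_j(1-p+pa''_j)Q_j.$$

Put $O_j=(U_j-\mu a_j)^+$ and $b_j=1-a'_j$. A stranded client picks an *entry star* containing it:

- With probability $O_j/U_j$, it picks an own star, in proportion to $y'$.
- Otherwise it picks a foreign star, in proportion to $y$.

It travels to the entry star and then takes a *detour* to the first draw of that star's label. A client that is not stranded will use a drawn star as its entry star and needs no detour.

Three more quantities describe the client. Let $z_j$ be the probability that $j\notin H_s$ for an own star $s\sim y''$. Let $\bar d_j$ be the mean of $d(s,j)$ for an own star $s\sim y'$ conditioned on containing $j$, with $\bar d_j=0$ if $b_j=0$. Finally, let

$$\omega_j=\min\{1,\tfrac32(1-2a'_j)^+\}.$$

The first lemma shows that reaching the entry star leaves part of the budget $\gamma C_j$ unspent.

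**Lemma 2.** *When $j\in X_t$ is not stranded, its entry star can be chosen among the drawn stars so that, over all outcomes,*

$$\mathbb E\,d(j,\mathrm{entry})\le\gamma C_j-p\sum_{s:\,j\in H_s}y''_s\,d(s,j)-p\,\omega_jz_j\bar d_j.$$

The next lemma bounds the weight of the detours within a label. Here and in Lemma 4, $s$ ranges over the stars of label $t$.

**Lemma 3.** *For every label $t$,*

$$\sum_{j\in X_t}w_jO_j+\mu\sum_sy_s\nu_s\le\frac p2\sum_{j\in X_t}w_j\omega_j.$$

Let $\Delta_t$ be the smallest radius of a large star of label $t$, and let $\eta_s=(r_s-\Delta_t)^+$. A client with $\bar d_j<\Delta_t$ may save too little to pay its share of the detours. However, the stars containing such a client are close to each other, which shortens the detours of other clients. The last term below measures this gain.

**Lemma 4.** *The expected weighted length of all detours within label $t$ is at most*

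$$p\Delta_t\sum_{j\in X_t}w_j\omega_j+2p(1-2\alpha)n_t\sum_sy_s\eta_s-2p\alpha n_t\max_{j\in X_t}\omega_j(\Delta_t-\bar d_j)^+.$$

Lemmas 2 and 4 give our main result.

**Theorem 1.** *For $0<\alpha\le1/16$, Algorithm 1 runs in polynomial time and opens at most $2k$ facilities. Its expected cost is at most $\rho(\alpha)$ times the LP value, and hence at most $\rho(\alpha)\,\mathrm{OPT}$.*

We now reduce the number of queries on an unweighted instance. We combine uniform sampling, as in Anonymous (2026), with coreset sampling (Chen, 2009; Feldman & Langberg, 2011).

**Algorithm 2** Rounding from Sampled Labels

**Require:** A UFL instance, query access to $\Pi$, and $\varepsilon,\delta\in(0,1/2)$

1. Compute a $k$-median solution $B$ with $\mathrm{conn}(B)\le6C^*$ (Arya et al., 2004). Let $B_j$ be the cluster of $j$ in this solution.
2. Set $M_1=\Theta(\varepsilon^{-2}\log\frac k\delta)$ and $M_2=\Theta(\varepsilon^{-2}(k\log|\mathcal F|+\log\frac1\delta))$.
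3. Keep each client independently with probability
$$q_j=\min\Big\{1,\ \frac{M_1}{s_{\min}}+\frac{M_1}{|B_j|}+\frac{M_2\,d(j,B)}{\mathrm{conn}(B)}\Big\},$$
reading $0/0$ as 0. Query each kept client and give it weight $1/q_j$.
4. Run Algorithm 1 on the sample $O(\varepsilon^{-1}\log\frac1\delta)$ times with error rate $\alpha+2\varepsilon$.
5. **Return** the solution that is cheapest on the sample.

**Lemma 5.** *With probability at least $1-\delta/3$, the weighted sample has $(\alpha+2\varepsilon)$-noisy labels, and its connection cost differs from $\mathrm{conn}(S)$ by at most $\varepsilon(\mathrm{conn}(S)+12C^*)$ for every nonempty $S$ with $|S|\le2k$.*

**Theorem 2.** *Fix $\alpha<1/16$. After rescaling $\varepsilon$ by a constant, Algorithm 2 returns a $(\rho(\alpha)+\varepsilon)$-approximation in polynomial time with probability at least $1-\delta$. Its query complexity is*

$$O\Big(\frac{k}{\varepsilon^2}\Big(\theta\log\frac k\delta+\log|\mathcal F|\Big)\Big).$$

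## 4 LARGER ERROR RATES

Here we use *plain rounding* with a parameter $p\in[0,1]$: Algorithm 1 with $y'=y''=y$. The expected opening cost is again at most $1+p$ times that of the LP.

Fix a client $j$, and let $m_u$ be the mass of the stars of label $u$ that contain it. For independent stars $s,s'\sim y$ of label $u$, put

$$D_u=\mathbb E[d(s,s')\mid j\in A_s\setminus A_{s'}],$$

with $D_u=0$ if $m_u\in\{0,1\}$.

**Lemma 6.** *Suppose that numbers $\beta_u\ge0$ satisfy, for every set $J$ of labels,*

$$\prod_{u\in J}(1-m_u)(1-pm_u)\le1-\sum_{u\in J}m_u+\sum_{u\in J}\beta_u.\tag{4}$$

*Then plain rounding connects $j$ at expected distance at most $C_j+\sum_u\beta_uD_u$.*

Bounding $D_u$ through (2) gives the following theorem. Recall that $W(x)e^{W(x)}=x$, so $W(x)<x$ for $x>0$.

**Theorem 3.** *For every $\alpha<1/2$, there is a polynomial-time algorithm with expected factor $1+W(\frac{2\alpha}{1-2\alpha})$. The same factor plus $\varepsilon$ is attainable with the success probability and query complexity of Theorem 2.*

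With more time we can confine each label to a ball, using the leader-and-radius enumeration of Cohen-Addad et al. (2019).

**Theorem 4.** *Fix $\alpha\in(0,1)$ and let $\varepsilon,\delta\in(0,1/2)$. Given all labels, a $(\rho(\alpha)+\varepsilon)$-approximation can be found with probability at least $1-\delta$ in time $(k/\varepsilon)^{O(k)}N^{O(1)}\log\frac1\delta$, where $N$ is the input size.*

## 5 LOWER BOUNDS

An $h$-ary Label Cover instance is a regular $h$-uniform multi-hypergraph $(V,E)$ with maps $\pi_{e,v}:\Sigma_v\to[R]$ for $v\in e$. An assignment $\sigma$ *strongly satisfies* $e$ if all $h$ values $\pi_{e,v}(\sigma_v)$ agree. It *weakly satisfies* $e$ if two of them agree.

**Lemma 7** (Barman et al., 2021, Proposition 3.2; Manurangsi, 2020, Theorem 9)**.** *For every $h\ge2$ and $\delta>0$ there is a constant $R$ for which it is NP-hard to distinguish the following cases.* ***(YES)*** *Some assignment strongly satisfies every edge.* ***(NO)*** *No assignment weakly satisfies more than a $\delta$ fraction of the edges. Under randomized Gap-ETH, the cases cannot be distinguished in time $T(k)N^{o(k)}$ for any function $T$, where $k=|V|$.*

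Manurangsi's statement does not bound the range of the maps. To bound it, replace each edge by one copy for each function in a polynomial-size pairwise independent hash family into $[R]$, and compose the maps with that function. This raises the weakly satisfied fraction by at most $h^2/R$.

Our construction is a biased version of the partition system of Feige (1998), in the metric of Guha & Khuller (1999).

- **Facilities** are the pairs $(v,\sigma)$ with $\sigma\in\Sigma_v$. Each costs $\lambda/k$, for a constant $\lambda\in(0,2)$.
- **Clients** are the triples $(e,o,z)$ with $o\in e$ and $z\in e^R$. The predicted label is $o$.
- **Weights** are probabilities in the following experiment. Choose $e$ and $o\in e$ uniformly. Independently for each $r\in[R]$, set $z_r=o$ with probability $1-\alpha$, and otherwise choose $z_r$ uniformly from $e\setminus\{o\}$.
- **Distances** from $(e,o,z)$ to $(v,\sigma)$ are 1 if $v\in e$ and $z_{\pi_{e,v}(\sigma)}=v$, and 3 otherwise. Distinct points of the same type are at distance 2.

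Duplicating clients and scaling the opening costs removes the weights.

**Theorem 5.** *For every $\alpha\in(0,1)$ and $\varepsilon>0$, it is NP-hard to approximate UFL within $\rho(\alpha)-\varepsilon$ given all labels of an $\alpha$-noisy predictor, even when $\theta=1$. In particular, no randomized polynomial-time algorithm does so unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under randomized Gap-ETH, no algorithm does so in time $T(k)N^{o(k)}$.*

## AI USE STATEMENT

This manuscript, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## A PROOF OF LEMMA 1

*Proof.* Discard pairs with $y_s=0$, and let $L$ be a common denominator of the ratios $x_{sj}/y_s$. Split each client $j$ and each pair $s$ into $L$ equal copies, indexed by $0,\dots,L-1$. Put copy $u$ of $j$ into copy $v$ of $s$ exactly when $(u+v)\bmod L<Lx_{sj}/y_s$.

Each copy of $s$ then contains an $x_{sj}/y_s$ fraction of the copies of $j$. Each copy of $j$ lies in the same fraction of the copies of $s$. The costs and total masses are therefore preserved, and the last LP constraint becomes (1). □

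## B PROOF OF LEMMA 2

*Proof.* We drop the index $j$.

**Two estimates.** Let $V=a'(1-p+pa'')$, so that $U=VQ$. Clearly $\mu a\le(1-p)^2a\le V\le a'$. Since $a'-1+p\le pa'$ and $a'a''\le\min\{a',a''\}\le a$,

$$V=(1-p^2)a+pa''(a'-1+p)\le a.$$

In particular $V-\mu a\le\mu a$. Using $1/Q\ge1+a'$, we get

$$U-\mu a\le Q(V-\mu a-\mu aa')\le Q(V-\mu a)(1-a').$$

Hence

$$U\le aQ,\qquad O\le Qb\min\{0.4a,\ a'-\mu a\}.\tag{5}$$

If $b=0$, then $O=\omega=0$ and no own star contains $j$. The client takes the offer when there is one. Its entry star is then distributed according to $y$, and the lemma holds. Assume from now on that $b>0$.

**The rule.** The client uses the first applicable option. The numbers $\beta_s\in[0,1]$ are fixed below.

1. If there is a second own draw $s$ with $j\in A_s\setminus H_s$, use it with probability $\omega$, and otherwise continue.
2. If the first own draw $s$ contains $j$, use it, except that an existing offer is taken instead with probability $\beta_s$.
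3. Use the offer.
4. Use the second own draw if it contains $j$.

No option applies exactly when $j$ is stranded.

Let $\zeta$ be the $y''$-mass of own stars with $j\in A_s\setminus H_s$, so $z=\zeta+a''$. For an own star $s$ containing $j$, let $\ell_s$ be the probability that it is the entry star. If $j\notin H_s$, we exclude from $\ell_s$ its uses as the second draw. Then

$$\ell_s=y'_s\Big[(1-p\omega\zeta)\big(1-\beta_s(1-Q)\big)+\frac Ob\Big]+\mathbf 1[j\in H_s]\,py''_sa'Q.$$

We choose $\beta_s$ so that

$$\ell_s=y'_s(1-p\omega z/b).\tag{6}$$

**This choice is possible.** At $\beta_s=0$, the left side of (6) is at least the right side. We show the reverse at $\beta_s=1$. Using $y''_s\le\frac{2}{1-p}y'_s$, the identity $\frac1b-Q=\frac{a'}b+1-Q$, the bounds $\omega,\zeta\le1$, and (5), it suffices to prove

$$\frac{p\omega}{b}(a'+a'')+\frac{2p}{1-p}a'Q+(a'-\mu a)Q\le(1-p)(1-Q).\tag{7}$$

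By (3), $\gamma a\le1.24a'$. As a function of $a'$, the quantity $\omega e^{0.62a'}/(1-a')$ increases on $[0,\frac16]$, decreases on $[\frac16,\frac12]$, and then vanishes. Its maximum is $1.2e^{0.62/6}<4/3$. Thus $\omega/b\le\frac43\sqrt Q$.

Also $Q\le\sqrt Q$ and $1-Q\ge\gamma a\sqrt Q$. So (7) follows from

$$\tfrac43p(a'+a'')+\tfrac{1+p}{1-p}a'-\mu a\le(1-p^2)a.$$

The pair $(a',a'')$ lies on the segment from $(\gamma a,0)$ to $((1-p)a,2a)$. At these endpoints the left side is at most $0.925a$ and $(0.4+5p)a\le0.93a$, respectively. The right side is at least $0.98a$. This proves (7).

**The cost.** The uses excluded from $\ell_s$ have probability at most $py''_s$ for each star, and at least $p\omega\zeta$ in total. By (6), an own star $s$ containing $j$ is therefore the entry star with probability at most

$$\gamma y_s-py''_s\mathbf 1[j\in H_s]-p\omega z\,y'_s/b.$$

The entry star is foreign with probability at most

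$$1-(b-p\omega z)-p\omega\zeta=a'+p\omega a''\le\gamma a.$$

Given that it is foreign, it equals $s$ with probability $y_s/a$. So each foreign star is used with probability at most $\gamma y_s$. Multiplying by $d(s,j)$ and summing proves the lemma. □

## C PROOF OF LEMMA 3

*Proof.* Let $\varphi(x)=xe^{-x}$ and $\chi(x)=(1-p+px)e^{-px}$, so that $U=\varphi(a')\chi(a'')$. Define

$$g=\varphi(\alpha)\chi(\alpha)=p/2,\qquad g_1=\varphi'(\alpha)\chi(\alpha)=(1-\alpha)g/\alpha,\qquad g_2=\varphi(\alpha)\chi'(\alpha).$$

On $[0,1]$ we have $|\varphi'|\le1$, $0\le\chi'\le p^2$, $\chi''\le-p^2e^{-p}$ and $1-p\le\chi\le e^{-p}$. By (3), $g_1\ge0.78$ and $0\le g_2\le\alpha p^2\le g$.

For a client of $X_t$, put $u=a'-\alpha$ and $v=a''-\alpha$. We claim that

$$\max\{U,\mu a\}\le g\omega+g_1u+g_2v.\tag{8}$$

**The bound on $U$.** The function $-\varphi''(x)=(2-x)e^{-x}$ is convex and decreasing on $[0,1]$, and $\alpha+u/3\le3/8$. Jensen's inequality, applied to the integral Taylor remainder, gives

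$$\varphi(a')\le\varphi(\alpha)+\varphi'(\alpha)u+\tfrac12\varphi''(3/8)u^2\le\varphi(\alpha)+\varphi'(\alpha)u-0.558u^2.$$

Expand the product $\varphi(a')\chi(a'')$ around $(\alpha,\alpha)$. Since $\varphi(\alpha)e^{-p}\ge g=p/2$,

$$U\le g+g_1u+g_2v-0.558(1-p)u^2-\tfrac14p^3v^2+p^2|uv|.$$

Now $p^2|uv|\le pu^2+\frac14p^3v^2$, so $U\le g+g_1u+g_2v-0.39u^2$. On the other hand,

$$1-\omega\le(3a'-\tfrac12)^+\le(3u-\tfrac5{16})^+\le7.2u^2,$$

and $7.2g<0.39$. This proves (8) for $U$.

**The bound on $\mu a$.** We have $\mu a\le0.672a'$. The right side of (8) is at least $\Lambda(a'):=g\omega+g_1(a'-\alpha)-g_2\alpha$.

- For $a'\le1/6$, we have $\Lambda(a')=g_1a'+\alpha(g-g_2)\ge0.78a'$.
- For $a'\ge1/2$, we have $\Lambda(a')\ge0.78\cdot\frac78a'-10^{-4}\ge0.672a'$.

Between these ranges $\Lambda$ is affine, so (8) holds throughout.

**Summation.** Since $\sum_sy_s\nu_s=\frac\alpha{1-\alpha}\sum_{j\in X_t}w_j(1-a_j)$, the left side of the lemma equals

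$$\sum_{j\in X_t}w_j\Big(\max\{U_j,\mu a_j\}-\frac{\mu(a_j-\alpha)}{1-\alpha}\Big).$$

By (8), this is at most

$$g\sum_{j\in X_t}w_j\omega_j+\sum_s\Big(g_1y'_s+g_2y''_s-\frac{\mu y_s}{1-\alpha}\Big)\big(|X_t\setminus A_s|-\alpha n_t\big).$$

In the last sum, each first factor is nonnegative because $(1-p)g_1\ge0.69>0.64\ge\mu/(1-\alpha)$. Each second factor is nonpositive by (1). □

## D PROOF OF LEMMA 4

*Proof.* Write $X,n,\Delta$ for $X_t,n_t,\Delta_t$. All stars below have label $t$. By (1), $\alpha n\le\nu_s\le\alpha n/(1-\alpha)$.

**Detours of clients outside $X$.** For $j\notin X$, let $E_j$ be the set of stars containing $j$, and let $m_j=y'(E_j)\le\gamma a_j$. Only clients with $m_j>0$ matter.

The event that $j$ is stranded involves the first draw of label $t$ only through the condition that its Poisson variable is zero. Given that $j$ is stranded, this draw therefore equals $s'$ with probability $y'_{s'}\xi_j(s')$, where

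$$\xi_j(s')=e^{m_j}\ \text{ for }s'\notin E_j,\qquad \xi_j(s')=\frac{1-(1-m_j)e^{m_j}}{m_j}\ \text{ for }s'\in E_j.$$

The last numerator is $\int_0^{m_j}xe^x\,dx$, so on $E_j$ we have $m_j/2\le\xi_j\le e^{m_j}$.

Put $c_j=w_j\min\{U_j,\mu a_j\}/a_j$. The expected weight that clients outside $X$ send from $s$ to $s'$ is

$$y_sy'_{s'}\sum_{j\in A_s\setminus X}c_j\xi_j(s').$$

By (1), $c(s):=\sum_{j\in A_s\setminus X}c_j\le\mu\nu_s$. By (5), $c_j\xi_j\le w_j$.

**Traffic at a large star.** Let $s$ be large, so $y'_s=(1-p)y_s$.

- Clients outside $X$ start detours of weight at most $\mu\nu_sy_s\le0.64\alpha ny_s$ at $s$.
- They end detours of weight at most $y'_s\sum_{s'}y_{s'}\nu_{s'}\le1.07\alpha ny_s$ at $s$.
- Clients in $X$ start weight $y'_s\sum_{j\in X\cap A_s}w_jO_j/b_j\le0.4\alpha ny_s$ at $s$. This uses (5) and $\sum_{j\in X}w_ja_j\le\alpha n$.
- They end weight $y'_s\sum_{j\in X\setminus A_s}w_jO_j/a'_j\le0.4\alpha ny_s$ at $s$. This uses (5), (1) and $a'_j\ge(1-p)a_j$.

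The total is at most $2.6\alpha ny_s$, which is at most $2p(1-2\alpha)ny_s$ by (3).

**Shortcuts.** Let $\ell\in X$ maximize $\omega_\ell(\Delta-\bar d_\ell)^+$. Let $T$ be the set of stars containing $\ell$, and put $b=b_\ell=y'(T)$. For $s\in T$, let $Y_s=\Delta-d(s,\ell)$. Define $K(s,s')=(Y_s+Y_{s'})^+$ on $T\times T$, and $K=0$ elsewhere. Then $0\le K\le2\Delta$, and

$$d(s,s')\le2\Delta+\eta_s+\eta_{s'}-K(s,s').$$

This follows from (2) when $K(s,s')=0$, and from the path through $\ell$ otherwise.

Only large stars have $\eta_s>0$. By Lemma 3 and the traffic bound, the detours thus cost at most

$$p\Delta\sum_{j\in X}w_j\omega_j+2p(1-2\alpha)n\sum_sy_s\eta_s-\Gamma,$$

where

$$\Gamma=\sum_sy_s\Big[2\Delta\big(\mu\nu_s-c(s)\big)+\sum_{j\in A_s\setminus X}c_j\sum_{s'}y'_{s'}\xi_j(s')K(s,s')\Big].$$

It remains to show $\Gamma\ge2p\alpha n\,\omega_\ell(\Delta-\bar d_\ell)^+$. Every bracket is nonnegative, so we may assume $b>1/2$ and $\Delta>\bar d_\ell$.

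**A bound for two independent stars.** Let $Y,Y'$ be independent copies of $Y_s$, for $s\sim y'$ conditioned on $T$. Put $P=\mathbb EY^+$ and $q=P/\mathbb E|Y|>1/2$. Then

$$\Delta-\bar d_\ell=\mathbb EY=P(2q-1)/q.$$

For $\tau>0$, let $u=\Pr[Y>\tau]$ and $v=\Pr[Y<-\tau]$. By Cauchy–Schwarz and $u+v\le1$,

$$uv\le(v+u)\big((1-q)^2u+q^2v\big)\le(1-q)^2u+q^2v.$$

Integrating over $\tau$ gives $\mathbb E\min\{Y^+,Y'^-\}\le(1-q)^2P+q^2\,\mathbb EY^-=(1-q)P$. Hence

$$\mathbb E(Y+Y')^+=2P-2\,\mathbb E\min\{Y^+,Y'^-\}\ge2qP.\tag{9}$$

**The bound on $\Gamma$.** In $\Gamma$, replace $y_s$ by its lower bound $y'_s/\gamma$. For any $\kappa\in[0,1]$,

$$\xi_j\ge\kappa-(\kappa-m_j/2)^+\mathbf 1_{E_j}.$$

Since $K\le2\Delta$, the constant $\kappa$ and the first term of the bracket together contribute to $\gamma\Gamma$ at least

$$\kappa\sum_{s,s'}y'_sy'_{s'}\,\mu\nu_sK(s,s')\ge2\kappa\mu\alpha n\,b^2qP,$$

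by (9). For the subtracted part, use $K(s,s')\le Y_s^++Y_{s'}^+$, with $Y_s^+=0$ off $T$. Since $2m(\kappa-m/2)\le\kappa^2$, this part is at most

$$\sum_{j\notin X}2c_jm_j(\kappa-m_j/2)^+\sum_{s\in E_j}y'_sY_s^+\le\kappa^2\sum_sy'_sc(s)Y_s^+\le\frac{\kappa^2\mu\alpha n\,bP}{1-\alpha}.$$

Taking $\kappa=(1-\alpha)bq$ gives

$$\gamma\Gamma\ge\mu(1-\alpha)\alpha n\,b^3q^2P=\mu(1-\alpha)\alpha n\,b^3\frac{q^3}{2q-1}(\Delta-\bar d_\ell).$$

The tangent at $3/4$ shows that $x^3\ge\frac{27}{32}(2x-1)$ for $x\ge0$. Apply this to both $b$ and $q$. As $\frac35\cdot\frac{15}{16}\cdot(\frac{27}{32})^2>0.4>3p\gamma$, we obtain

$$\Gamma\ge3p\alpha n(2b-1)(\Delta-\bar d_\ell)\ge2p\alpha n\,\omega_\ell(\Delta-\bar d_\ell).\qquad\square$$

## E PROOF OF THEOREM 1

*Proof.* Fix a label $t$, and let sums over $j$ range over $X_t$. By Lemma 2, its clients reach their entry stars at expected cost at most $\gamma\sum_jw_jC_j$, minus

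$$p(1-2\alpha)n_t\sum_sy''_sr_s+p\sum_jw_j\omega_jz_j\bar d_j.\tag{10}$$

Here $\sum_sy''_sr_s=\Delta_t+2\sum_sy_s\eta_s$. Since $|H_s|=(1-2\alpha)n_t$, we have $\sum_jw_jz_j=2\alpha n_t$. Consequently,

$$\sum_jw_j\omega_j\le(1-2\alpha)n_t+\sum_jw_j\omega_jz_j.$$

The bound of Lemma 4 minus (10) is therefore at most

$$p\sum_jw_jz_j\,\omega_j(\Delta_t-\bar d_j)-2p\alpha n_t\max_j\omega_j(\Delta_t-\bar d_j)^+\le0.$$

So in each label the savings pay for all detours. The expected connection cost is at most $\gamma$ times that of the LP, as is the expected opening cost. Finally, $\gamma=\rho(\alpha)$. □

## F PROOFS OF LEMMA 5 AND THEOREM 2

*Proof of Lemma 5.* Suppose that $\sum_j|u_j|\le L$, and that $|u_j|/q_j\le L/M$ whenever $q_j<1$. By Bernstein's inequality, the weighted sample estimates $\sum_ju_j$ within $\varepsilon L$, except with probability $2e^{-\varepsilon^2M/3}$. We apply this to three families:

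1. The indicators of $X_t$, $X_t^*$ and $X_t\cap X_t^*$, with $L=\max\{|X_t|,|X_t^*|\}$ and $M=M_1$.
2. The indicator of each cluster of $B$, with $L$ its size and $M=M_1$.
3. For each nonempty $S$ with $|S|\le2k$, the values $u_j=d(j,S)-d(B(j),S)$, where $B(j)$ is the center of $B_j$. Here $|u_j|\le d(j,B)$, $L=\mathrm{conn}(B)$ and $M=M_2$.

By a union bound, all estimates hold with probability $1-\delta/3$. The first family gives precision and recall at least $\frac{1-\alpha-\varepsilon}{1+\varepsilon}\ge1-\alpha-2\varepsilon$. The other two bound the error in $\mathrm{conn}(S)$ by

$$\varepsilon\sum_jd(B(j),S)+\varepsilon\,\mathrm{conn}(B)\le\varepsilon\big(\mathrm{conn}(S)+2\,\mathrm{conn}(B)\big).\qquad\square$$

*Proof of Theorem 2.* Rescale $\varepsilon$ so that $\alpha+2\varepsilon\le1/16$. Under the event of Lemma 5, the optimal clustering restricted to the sample is feasible for the LP and costs $(1+O(\varepsilon))\mathrm{OPT}$.

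By Theorem 1 and Markov's inequality, each rounding has sample cost at most $(1+O(\varepsilon))\rho(\alpha+2\varepsilon)\mathrm{OPT}$ with probability at least $\varepsilon/2$. Some repetition succeeds with probability $1-\delta/3$, and Lemma 5 transfers its cost to the full instance. Moreover, $\rho$ is 2-Lipschitz, because $g_p'\le1$ and $g_p$ decreases in $p$.

The expected sample size is at most $k\theta M_1+kM_1+M_2$. We abort if the sample exceeds twice this bound, which by a Chernoff bound has probability at most $\delta/3$. □

## G PROOFS OF LEMMA 6 AND THEOREM 3

*Proof of Lemma 6.* Consider only labels with $m_u>0$. If some $m_u=1$, the first draw of that label suffices. Otherwise let $c_u$ be the mean distance from $j$ to the stars of label $u$ containing it. Let $D=\min_u(c_u+D_u)$, attained at $u^*$.

Among the labels with $c_u\le D$ that have a draw containing $j$, use one with the smallest $c_u$, and connect $j$ to its earliest such draw. If there is none, connect $j$ to the first draw of $u^*$. Given which draws contain $j$, the expected distance is $c_u$ in the first case and at most $D$ in the second. By (4), the overall expectation is at most

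$$\int_0^D\prod_{u:\,c_u\le\tau}(1-m_u)(1-pm_u)\,d\tau\le\sum_um_uc_u+\sum_u\beta_u(D-c_u)^+\le C_j+\sum_u\beta_uD_u.\qquad\square$$

*Proof of Theorem 3.* Let $p=W(\frac{2\alpha}{1-2\alpha})$. If $p>1/2$, the algorithm of Li (2013) suffices. Otherwise use plain rounding, and take $\beta_u=\frac12e^{-p}m_u(1-m_u)$.

To verify (4), put $M=\sum_{u\in J}m_u\le1$ and $M'=\sum_{u\in J}m_u^2$. By Bonferroni's inequality, the product is at most

$$e^{-pM}\Big(1-M+\frac{M^2-M'}2\Big)\le1-M+Me^{-pM}\frac{M-M'}2\le1-M+e^{-p}\frac{M-M'}{2}.$$

Summed over the clients, the terms $\beta_uD_u$ of label $u$ equal

$$\frac{e^{-p}}4\sum_{s,s'}y_sy_{s'}|A_s\triangle A_{s'}|\,d(s,s').$$

By (1) and $\alpha<1/2$, each star has $|A_s\triangle X_u|\le2\alpha n_u$. By (2), the sum is thus at most $2\alpha e^{-p}n_u\sum_sy_sr_s$. Since $(1-2\alpha)n_ur_s$ is at most the connection cost of star $s$, the total over all labels is at most

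$$\frac{2\alpha e^{-p}}{1-2\alpha}\sum_jw_jC_j=p\sum_jw_jC_j.$$

This gives the factor $1+p$. Lemma 5 does not use $\alpha\le1/16$, so the query version follows as in Theorem 2. □

## H PROOF OF THEOREM 4

*Proof.* Let $p=p(\alpha)$ and $\gamma=1+p$. Constants may depend on $\alpha$.

**Leaders.** Compute $B$ as in Algorithm 2, and a number $Z\in[\mathrm{OPT},2\,\mathrm{OPT}]$. Let $P$ consist of $B$ and $m=\lceil12k/\varepsilon^3\rceil$ clients drawn independently with probability proportional to $d(j,B)$. If $\mathrm{conn}(B)=0$, take $P=B$.

Let $\bar r_t$ be the mean distance from $o_t$ to $X_t^*$, and suppose $d(o_t,B)>(1+2\varepsilon)\bar r_t$. At least an $\frac\varepsilon{1+\varepsilon}$ fraction of $X_t^*$ lies within $(1+\varepsilon)\bar r_t$ of $o_t$. These clients are at distance at least $\frac\varepsilon{1+2\varepsilon}d(o_t,B)$ from $B$. The sample therefore misses all of them with probability at most

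$$\exp\Big(-\frac{m\varepsilon^2|X_t^*|\,d(o_t,B)}{6\,\mathrm{conn}(B)}\Big).$$

Using $xe^{-cx}\le1/c$, we get

$$\mathbb E\sum_t|X_t^*|\big(d(o_t,P)-(1+2\varepsilon)\bar r_t\big)^+\le\frac{6k\,\mathrm{conn}(B)}{m\varepsilon^2}\le3\varepsilon C^*.$$

So with probability at least $1/2$, we have $\sum_t|X_t^*|\,d(o_t,P)\le(1+8\varepsilon)C^*$.

**Enumeration.** For each $t$, guess the point $\ell_t\in P$ nearest to $o_t$. Also guess $R_t$, the distance $d(o_t,P)$ rounded up to a multiple of $\varepsilon Z/(kn_t)$. We have $|X_t^*|\,d(o_t,B)\le7Z$ and $|X_t^*|=\Theta(n_t)$. So each radius has $O(k/\varepsilon)$ possible values, and there are $(k/\varepsilon)^{O(k)}$ guesses. The correct one satisfies $\sum_t|X_t^*|R_t\le C^*+O(\varepsilon)\mathrm{OPT}$.

For each guess, force $y_{(t,i)}=0$ when $d(i,\ell_t)>R_t$, and minimize

$$\gamma\sum_sf_sy_s+\sum_jC_j+p\sum_{t,i,j}R_t\,x_{(t,i),j}\tag{11}$$

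over the LP constraints. For the correct guess, the value is at most $(\gamma+O(\varepsilon))\mathrm{OPT}$.

**Rounding.** Apply plain rounding, and note that $D_u\le2R_u$. Let $L$ be the tangent to $g_p$ at $\alpha$. It is nondecreasing and lies above $g_p$ on $[0,1]$. For a client with foreign mass $a$, take $\beta_u=L(0)m_u$ for its own label and $\beta_u=L(1)m_u$ for the others.

To verify (4), let $c\le a$ be the foreign mass in $J$. If $J$ omits the own label, then (4) follows from $e^{-\gamma c}\le1-c+ce^{-\gamma}$ and $e^{-\gamma}=g_p(1)\le L(1)$. Otherwise it suffices that

$$a(1-p+pa)e^{-\gamma c}\le a-c+L(0)(1-a)+L(1)c.$$

This holds at $c=0$ because $L(0)\ge0$, and at $c=a$ because $g_p(a)\le L(a)$. It holds in between by convexity.

Summed over the clients, the numbers $\beta_u$ of label $u$ equal

$$\sum_sy_s\big(L(0)|A_s\cap X_u|+L(1)|A_s\setminus X_u|\big)\le L(\alpha)\sum_sy_s|A_s|=\frac p2\sum_sy_s|A_s|,$$

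where we used (1). By Lemma 6, the expected cost is at most (11). Repeating the whole procedure $O(\varepsilon^{-1}\log\frac1\delta)$ times and keeping the best solution proves the theorem. □

## I PROOF OF THEOREM 5

*Proof.* Let $\psi$ be the piecewise linear interpolation of $n\mapsto\alpha^n$ on the nonnegative integers, and put $G(x)=\psi(x)e^{-\alpha x}$. As a product of positive, decreasing, convex functions, $G$ is decreasing and convex. Its right derivative at 0 is $-1$.

Write $\rho=\rho(\alpha)=1+p$. Then $G(\rho)=g_p(\alpha)$, so $1+2G(\rho)=\rho$. Choose $\lambda=-2G'(\rho)\in(0,2)$. By convexity,

$$\lambda x+1+2G(x)\ge\rho(1+\lambda)\quad\text{for all }x\ge0.\tag{12}$$

Let $x_0=2(1+\lambda)/\lambda$ and fix a small $\eta>0$. Choose $h$ so large that $(1-\frac\alpha{h-1})^{hx}\ge e^{-\alpha x}-\eta$ for all $x\in[0,x_0/\eta]$. Apply Lemma 7 with $\delta=\eta^3/(hx_0)^2$.

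**YES case.** Open the $k$ facilities $(v,\sigma_v)$ of a strongly satisfying assignment. Every client has exactly one open facility at distance 1, so the cost is $1+\lambda$.

By regularity and symmetry, every facility is at distance 1 from clients of total weight exactly $1/k$. Opening $xk$ facilities therefore costs at least $\lambda x+1+2(1-x)^+\ge1+\lambda$, and the solution is optimal. Each true cluster and each predicted cluster has weight $1/k$, and corresponding clusters intersect in weight $(1-\alpha)/k$. So the predictor is $\alpha$-noisy and $\theta=1$.

**NO case.** Consider a solution with $xk$ facilities. If $x>x_0$, its cost exceeds $2(1+\lambda)$, so assume $x\le x_0$. Let $n_v$ count the open facilities at $v$, and put $x_e=\frac1h\sum_{v\in e}n_v$. The mean of $x_e$ over the edges is $x$.

Call $e$ *bad* if $x_e>x_0/\eta$, or if open facilities at two distinct vertices of $e$ project to the same value. At most an $\eta$ fraction of the edges are bad for the first reason. Now assign to each vertex a uniformly random one of its open values, or any value if it has none. This weakly satisfies each remaining bad edge with probability at least $(\eta/(hx_0))^2$. By the choice of $\delta$, at most a $2\eta$ fraction of all edges are bad.

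On an edge that is not bad, different vertices test disjoint coordinates of $z$. Given $e$ and $o$, the client therefore has no open facility at distance 1 with probability at least $\alpha^{n_o}(1-\frac\alpha{h-1})^{hx_e}$. By convexity of $\psi$, the average over $o\in e$ is at least $G(x_e)-\eta$. By convexity of $G$ and $G\le1$, clients of total weight at least $G(x)-3\eta$ pay distance 3. By (12), the cost is at least $\rho(1+\lambda)-6\eta$.

**Conclusion.** Replacing $\lambda$ by a close rational number changes both bounds by an arbitrarily small amount. Run the assumed algorithm on the constructed instance, stopping it at its time bound. In the YES case its promise holds, and for small $\eta$ it finds a solution cheaper than the NO bound. For a guarantee in expectation, this happens with constant probability by Markov's inequality. In the NO case no such solution exists, whether or not the labels satisfy the promise. This distinguishes the two cases of Lemma 7. □
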